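# Between the Two Worlds of Federated LSA: When Speedup Is Possible, and How Much

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much $N$ agents can gain from collaboration in personalized federated linear stochastic approximation (LSA). Labbi, Mangold and Moulines prove a linear speedup under low heterogeneity and no speedup under high heterogeneity. We show that infinitely many regimes lie between these two. Let $\Delta$ be the dispersion of the local solutions, $\zeta$ the heterogeneity of the operators, $a$ their stability margin, and $\epsilon>\Delta$ the target error. Linear speedup of the whole sample complexity is possible when $\epsilon>(1+\zeta^2/a^2)\Delta$, and no algorithm achieves it when the inequality is reversed. For contractive and for symmetric operators, we locate every further threshold exactly. The optimal speedup exponent is $1/k$, where $k$ is the number of steps a noiseless solver needs to contract the squared error by $1-\Delta/\epsilon$. At fixed relative accuracy, the optimal speedup decreases to $\Theta(\log N)$ as $\zeta$ grows, and no further. The same exponents occur in temporal difference learning with four states.

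## 1 Introduction

Linear stochastic approximation solves a linear system from noisy observations of its coefficients. Temporal difference (TD) learning is a standard example. In the personalized federated version, each of $N$ agents has its own system and hopes to solve it with fewer samples by collaborating.

Labbi, Mangold and Moulines (2026) propose PF-LSA, which mixes each agent's update with the average update. It reaches the individual solutions at every heterogeneity level. Its sample complexity enjoys a linear speedup when the solutions are close and $\zeta<a/2$. Two questions remain. The first is whether closeness of the *operators* is needed at all when the *solutions* already agree to within the target accuracy. The second is whether collaboration can shorten the burn-in term of these bounds, which does not decrease with $N$.

We answer both questions, with lower bounds that allow unlimited communication and computation. The obstruction is that pooled samples reveal the solution of the averaged system, whereas personalization requires the average of the solutions. Closing this gap requires products of several observations from the same agent. The number of factors in these products determines the speedup exponent.

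Our contributions are the following.

- We show that linear speedup has a sharp threshold at $\epsilon=(1+\zeta^2/a^2)\Delta$. The prefactor $1+\zeta^2/a^2$ in the analysis of PF-LSA thus reflects a limit of the problem itself.
- For contractive and for symmetric operators, we determine the minimax sample complexity up to constants and an additive logarithm. Its dependence on $N$ passes through all the powers $N^{-1/k}$, at explicit thresholds.
- We prove bounds that are uniform in $\zeta$. Under high operator heterogeneity, a $\log N$ speedup is attainable and optimal.
- We realize all the exponents in TD learning with a single feature.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the main results, and Section 5 applies them to TD learning. Section 6 concludes, and the appendices complete the proofs.

## 2 Related Work

**Personalized federated learning.** Chen et al. (2023) show that, for smooth strongly convex losses, the better of federated averaging and local training is minimax optimal. Their rates treat the conditioning as a constant, and they assume that each client's empirical objective is strongly convex. Our new regimes occur where local data are too scarce to guarantee such stability. For linear systems, Zhang and Azizan (2025) obtain speedups governed by an affinity score. Their guarantees and those of Labbi et al. (2026) do not exhibit intermediate powers of $N$.

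**Local training.** Local steps move the fixed point of federated averaging (Charles and Konečný, 2021; Mangold et al., 2024). Patel et al. (2024) bound this displacement by a product of Hessian heterogeneity and solution heterogeneity. Our upper bounds exploit this known effect, together with Chebyshev step sizes (Young, 1953) and the splitting method of Tseng (2000). What is new is that no other method has a better exponent.

**Moment matching.** Our lower bounds use priors with matching moments (Lepski et al., 1999). We borrow the Chebyshev construction from support-size estimation (Wu and Yang, 2019), where logarithmic gains in effective sample size go back to Valiant and Valiant (2011). Fractional exponents determined by the first unmatched moment are familiar from mixture models (Wu and Yang, 2020). Polynomial methods also appear for populations of parameters (Tian et al., 2017) and for panel data (Beyhum et al., 2026). Here we construct priors on linear systems that meet the performance of local training exactly, which is what locates the thresholds.

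## 3 Background on Personalized Federated LSA

Fix $d\ge2$. Agent $c\in[N]$ observes $T$ i.i.d. copies of a pair $(A_c(Z),b_c(Z))\in\mathbb R^{d\times d}\times\mathbb R^d$ with mean $(\bar A_c,\bar b_c)$. Observations are independent across agents. The agent seeks $\theta_c^\star=\bar A_c^{-1}\bar b_c$. Let $\bar A,\bar b,\bar\theta^\star$ denote averages over agents, and set
$$\sigma_c^2=\mathbb E\|A_c(Z)\theta_c^\star-b_c(Z)\|^2,\qquad \Delta_\star=\frac1N\sum_c\|\theta_c^\star-\bar\theta^\star\|^2 .$$
We fix $v\ge a>0$ and $\sigma,\Delta>0$, and make three assumptions.

**A1.** $\langle u,\bar A_cu\rangle\ge a\|u\|^2$ for all $c$ and $u$.

**A2.** Almost surely $\|A_c(Z)\|\le v$ and $\|A_c(Z)-\bar A_c\|\le v$. Moreover, $\frac1N\sum_c\sigma_c^2\le\sigma^2$.

**A3.** $\Delta_\star\le\Delta$ and $\|\bar\theta^\star\|^2\le S:=\sigma^2/v^2$.

This is the model of Labbi et al., with $v$ for their $\mathrm C_{\mathbf A}$ and with a normalized initial error. Their mean-square stability assumption implies A1. Conversely, expanding $\mathbb E\|(I-\eta A_c(Z))u\|^2$ shows that A1 and A2 imply their assumption for any margin $a'<a$, with $\eta_\infty=\min\{2(a-a')/v^2,1/(2a)\}$.

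We consider three classes of instances satisfying A1–A3:

- $\mathcal H(\zeta)$, the class of Labbi et al., where $\max_c\|\bar A_c-\bar A\|\le\zeta$. We take $\zeta\le2v$ without loss of generality.
- $\mathcal C(q)$, the contractive class, where $\|I-\frac{1-q}{a}\bar A_c\|\le q$ for a given $q\in(0,1)$.
- $\mathcal S(\kappa)$, where each $\bar A_c$ is symmetric with spectrum in $[a,\kappa a]$ for a given $\kappa>1$.

The *sample complexity* $T^\star$ of a class is the least $T\ge1$ for which some estimator satisfies
$$\frac1N\sum_c\mathbb E\|\hat\theta_c-\theta_c^\star\|^2\le\epsilon$$
on every instance of the class. The estimator may use all $NT$ observations and the class parameters. Throughout, $\Delta<\epsilon\le S/16$, so the solutions agree to within the target accuracy. We write
$$T_0=\frac{v^2}{a^2},\qquad n=\frac{N\epsilon}{S},\qquad \Lambda=\log\frac S\epsilon,$$
and define the rates
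$$\mathsf R_k=T_0\big(n^{-1}+n^{-1/k}\big)=\frac{\sigma^2}{a^2N\epsilon}+\frac{v^2}{a^2}\Big(\frac{\sigma^2}{v^2N\epsilon}\Big)^{1/k}.$$

In its favorable regime, the guarantee for PF-LSA is $\widetilde O(T_0/n+T_0)$, which stops improving at $n=1$. The second term of $\mathsf R_k$ describes what happens beyond that point. When $S/\epsilon$ is a constant, $\mathsf R_k\asymp T_0N^{-1/k}$, which is a speedup of $N^{1/k}$ over a single agent.

## 4 The Optimal Speedup

### 4.1 Linear Speedup Has a Sharp Threshold

**Theorem 4.1 (Threshold for linear speedup).** *On $\mathcal H(\zeta)$, with constants depending only on $\zeta/a$ and $\epsilon/\Delta$:*

1. *If $\epsilon>(1+\zeta^2/a^2)\Delta$, then $\mathsf R_1\lesssim T^\star\lesssim\mathsf R_1+\Lambda$.*
2. *If $\epsilon<(1+\zeta^2/a^2)\Delta$, then $T^\star\gtrsim\mathsf R_2$.*

In the first case, the burn-in $T_0$ can be removed in any dimension, even when $\zeta\gg a$. In the second case, the exponent drops to at most $1/2$ for every algorithm. The threshold has the same form as the term $(1+\zeta^2/a^2)\Delta_\star$ in the slow mode of PF-LSA (Labbi et al., 2026, Theorem 4.4).

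### 4.2 The Exponent Counts Solver Steps

Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$. The classical $k$-step contraction factors of Richardson's and Chebyshev's iterations are
$$\rho_k=q^k\ \text{ on }\mathcal C(q),\qquad \rho_k=1\big/\mathrm{Ch}_k\big(\tfrac{\kappa+1}{\kappa-1}\big)\ \text{ on }\mathcal S(\kappa).$$
These deterministic quantities determine the statistical value of collaboration.

**Theorem 4.2 (All thresholds).** *On $\mathcal C(q)$ or $\mathcal S(\kappa)$, let $k\ge1$ satisfy*
$$\rho_k^2<1-\Delta/\epsilon<\rho_{k-1}^2. \tag{1}$$
*Then $\mathsf R_k\lesssim T^\star\lesssim\mathsf R_k+\Lambda$, with constants depending only on $\epsilon/\Delta$ and on $q$ or $\kappa$.*

The exponent therefore changes exactly at the accuracies $\epsilon=\Delta/(1-\rho_k^2)$. For example, $q=0.99$ and $\epsilon=2\Delta$ give the exponent $1/35$. When $q<1/5$, every instance of $\mathcal C(q)$ has heterogeneity below $a/2$. Hence all exponents occur, as $\epsilon\downarrow\Delta$, even at low operator heterogeneity.

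**An optimal algorithm.** The upper bound is attained by federated averaging with exactly $k$ local steps. Let $g_c(\theta)$ be the average of $A_c(Z)\theta-b_c(Z)$ over a fresh minibatch.

> **Algorithm 1.** Start from $\theta=0$. For $j=J,\dots,1$:
>
> 1. Each agent sets $\theta_c\leftarrow\theta$.
> 2. For $h=1,\dots,k$, it sets $\theta_c\leftarrow\theta_c-\eta_hg_c(\theta_c)$, with minibatch size $m_j$.
> 3. The server sets $\theta\leftarrow\frac1N\sum_c\theta_c$.
>
> Return $\theta$ to every agent.

The minibatches can be so small that each local run is unstable. Stability is then restored only by averaging. The next lemma quantifies this in terms of the loss
$$\mathcal L(\theta)=\frac1N\sum_c\|\theta-\theta_c^\star\|^2=\|\theta-\bar\theta^\star\|^2+\Delta_\star .$$
We write $\operatorname{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$.

**Lemma 4.3 (One round).** *Let the agents independently make $H$ steps from a common $\theta$. Suppose that the errors $e_h=\theta_c^h-\theta_c^\star$ satisfy*
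$$\mathbb E[e_h\mid\text{past}]=G_{c,h}e_{h-1},\qquad \operatorname{Var}(e_h\mid\text{past})\le x\big(\|e_{h-1}\|^2+\sigma_c^2/v^2\big).$$
*Assume that the matrices $G_{c,h}$ are deterministic, with $\|G_{c,h}\|\le B$ for some $B\ge1$, and $\|G_{c,H}\cdots G_{c,1}\|\le\rho$. Then the average $\theta^+$ of the final iterates satisfies*
$$\mathbb E\mathcal L(\theta^+)\le\Delta+\rho^2\mathcal L(\theta)+\frac{(B^2+x)^H-B^{2H}}{N}\big(\mathcal L(\theta)+S\big).$$

*Proof.* Jensen's inequality gives $\|\mathbb E\theta^+-\bar\theta^\star\|^2\le\rho^2\mathcal L(\theta)$. Put $U_c=\|\theta-\theta_c^\star\|^2+\sigma_c^2/v^2$ and $V_h=\operatorname{Var}(e_h)$. By the law of total variance,
$$V_h\le(B^2+x)V_{h-1}+xB^{2h-2}U_c .$$
Induction gives $V_H\le((B^2+x)^H-B^{2H})U_c$. We conclude by independence across agents and $\frac1N\sum_cU_c\le\mathcal L(\theta)+S$. ∎

Without noise, this recursion has fixed point $\Delta/(1-\rho^2)$. Its variance term is of order $(T_0/T)^k/N$ when $T\le T_0$. The lower bound in Theorem 4.2 shows that neither feature can be improved.

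**Personalization is preserved.** After any of our procedures, each agent may continue with local LSA using step sizes $\eta_t\le a\epsilon/(2\sigma^2)$. By A1 and A2, its error satisfies
$$\mathbb E\|e_{t+1}\|^2\le(1-\eta_ta)\mathbb E\|e_t\|^2+2\eta_t^2\sigma_c^2 .$$
The average error thus stays at most $\epsilon$. If $\eta_t\to0$ and $\sum_t\eta_t=\infty$, each agent also converges to its own solution, whatever the true heterogeneity.

### 4.3 From Linear to Logarithmic Speedup

We now let the heterogeneity grow with $N$. Define
$$\Phi_K(N)=K\big((1+N)^{1/K}-1\big).$$
This equals $N$ at $K=1$ and decreases to $\log(1+N)$ as $K\to\infty$.

**Theorem 4.4 (Uniform bound in the heterogeneity).** *Let all constants depend only on $\epsilon/\Delta$ and $S/\epsilon$. On $\mathcal H(\zeta)$, there are integers $K_-,K_+\asymp1+\zeta/a$, independent of $N$, such that*
$$\frac{T_0}{\Phi_{K_-}(N)}\lesssim T^\star\lesssim\frac{T_0}{\Phi_{K_+}(N)}+\frac{T_0\log d}{N}+K_+ .$$
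*If $\zeta\ge a\log(1+N)$, then in every dimension*
$$T^\star\asymp\frac{T_0}{\log(1+N)} .$$

A single agent needs order $T_0$ samples in this regime. So when the solutions are close, no amount of operator heterogeneity makes collaboration useless. It can, however, make $N$ agents worth only $\log N$, even if $\Delta$ is an arbitrarily small fixed fraction of $\epsilon$.

## 5 Application to Personalized Federated TD Learning

Agent $c$ now observes i.i.d. stationary transitions $(Y,Y')$ of its own Markov chain, with rewards $r\in[0,1]$. For features with $\|\varphi\|\le1$ and discount factor $\gamma$, TD learning corresponds to
$$A_c(Z)=\varphi(Y)\big(\varphi(Y)-\gamma\varphi(Y')\big)^\top,\qquad b_c(Z)=r\,\varphi(Y).$$

Put $a=1-\gamma$ and fix $\kappa>1$ with $\kappa a\le1/8$. Let $\mathcal T(\kappa)$ consist of the TD instances, in any dimension, such that each $\bar A_c$ is symmetric with spectrum in $[a,\kappa a]$, each $\|\theta_c^\star\|^2\le1/(\kappa a)$, and $\Delta_\star\le\Delta$. Symmetry holds for all reversible chains.

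**Corollary 5.1 (Sample complexity of personalized TD).** *Let $\Delta<\epsilon\le1/(16\kappa a)$, and let $k$ satisfy (1) with the Chebyshev factors. Up to an additive $O(\log\frac1{a\epsilon})$ in the upper bound, the sample complexity of $\mathcal T(\kappa)$ is*
$$T^\star\asymp\frac1{(1-\gamma)^2N\epsilon}+\frac1{(1-\gamma)^{1+1/k}(N\epsilon)^{1/k}} .$$
*The constants depend only on $\kappa$ and $\epsilon/\Delta$. The lower bound holds with four states, one action, one feature and a known common reward.*

## 6 Conclusion and Perspectives

Similar solutions do not suffice for linear speedup in personalized federated LSA. The optimal exponent is set by the number of local solver steps needed to reach the target accuracy, and a logarithmic gain survives at the largest operator heterogeneity.

Some cases remain open. We do not treat accuracies lying exactly on a threshold, and our constants deteriorate near one. On $\mathcal H(\zeta)$ the first threshold is exact, but later exponents are determined only up to constant factors. Our algorithms also use the class parameters, whereas PF-LSA chooses its mixing weight without them. Finally, it would be interesting to extend the upper bounds to Markovian sampling.

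## A Lower Bounds through Moment Matching

### A.1 Populations with opposite solutions

Identify $\mathbb R^2$ with $\mathbb C$, let complex numbers act by multiplication, and write $z^*$ for the conjugate of $z$.

Call a random pair $(A,\omega)\in\mathbb C^2$ with $|\omega|=1$ *$\ell$-blind* if the real vectors $(A,A\omega)$ and $(A,-A\omega)$ have the same moments up to degree $\ell$. Equivalently, all such moments that are odd in $A\omega$ vanish. The *alignment* of the pair is $\rho=|\mathbb E\omega|$. We will use $A$ as an agent's operator and a multiple of $\pm\omega$ as its solution.

**Lemma A.1.** *Let $\ell\ge1$ and $\zeta'>0$. The following pairs exist.*

1. *A $1$-blind pair with $A$ uniform on $\{a\pm\mathrm i\zeta'\}$ and $\rho^2=\zeta'^2/(a^2+\zeta'^2)$.*
2. *An $\ell$-blind pair with $|1-\frac{1-q}aA|=q$ and $\rho=q^\ell$.*
3. *A real $\ell$-blind pair with $A\in[a,\kappa a]$ and $\rho=1/\mathrm{Ch}_\ell(\frac{\kappa+1}{\kappa-1})$.*

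*Proof.* (1) Let $s$ be a uniform sign, $A=a+\mathrm is\zeta'$ and $\omega=(\zeta'+\mathrm isa)/|A|$. Then $A\omega=\mathrm is|A|$ is centered, and $\mathbb E\omega=\zeta'/|A|$.

(2) Draw $z$ on the unit circle from the Poisson density $(1-q^2)/((1-qz)(1-q/z))$, taken relative to the uniform law. Set
$$A=\frac a{1-q}(1-qz),\qquad \omega=z^{-\ell},\qquad b=A\omega .$$
The density equals $\sum_{j\in\mathbb Z}q^{|j|}z^j$, so $\mathbb E\omega=q^\ell$.

Consider a monomial $A^r(A^*)^{r'}b^j(b^*)^{j'}$ of degree at most $\ell$ with $j+j'$ odd. After conjugating if needed, $j>j'$. Its product with the density is a constant multiple of
$$(1-qz)^{r+j-1}\,(1-q/z)^{r'+j'-1}\,z^{-\ell(j-j')}.$$
The first factor is a polynomial of degree at most $\ell-1$. The second is a uniformly convergent series in nonpositive powers of $z$. Hence only negative powers occur in the product, and its integral is zero.

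(3) Let $P(t)=\mathrm{Ch}_\ell\big(\frac{\kappa+1-2t/a}{\kappa-1}\big)$, and take $a=t_0<\dots<t_\ell=\kappa a$ with $P(t_j)=(-1)^j$. The Lagrange weights $w_j=\prod_{r\ne j}t_r/(t_r-t_j)$ have signs $(-1)^j$. They satisfy $\sum_jw_jF(t_j)=F(0)$ for every polynomial $F$ of degree at most $\ell$. In particular, $\sum_j|w_j|=P(0)$.

Let $(A,\omega)=(t_j,(-1)^j)$ with probability $|w_j|/P(0)$. Then $\mathbb E[\omega F(A)]=F(0)/P(0)$. Taking $F=1$ gives the alignment. Taking $F(t)=t^r$ for $1\le r\le\ell$ gives blindness. ∎

### A.2 From blind pairs to risk

Fix an $\ell$-blind pair, a radius $R$ with $R^2\le4\epsilon$, a reference operator $A_0$, and $\delta\in(0,1)$. Under the prior $\Pi_\pm$, the agents are drawn independently, with
$$(\bar A_c,\theta_c^\star)=\begin{cases}(A_0,0)&\text{with probability }\delta,\\ (A,\pm R\omega)&\text{otherwise.}\end{cases}$$

Suppose that $N\ge\delta^{-3}$. By Chebyshev's inequality, $|\bar\theta^\star|\ge R(\rho-2\delta)$ with probability at least $1-\delta$. Since $\Delta_\star\le R^2-|\bar\theta^\star|^2$, it follows that
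$$\Pi_\pm\big(\Delta_\star>R^2(1-\rho^2+4\delta)\big)\le\delta. \tag{2}$$

We use observation laws $P_x$ with density $1+\langle x,\psi\rangle$ relative to a law $P_0$, where the coordinates of $\psi$ are centered and orthonormal in $L^2(P_0)$. Here $x=(x_1,x_2)$, with $x_1$ linear in $\bar A_c-A_0$ and $x_2$ linear in $\bar b_c$. We say that the model has *level* $\lambda$ if, on the support of the priors,
$$T\|x\|^2\le\lambda,\qquad NT\|x_2\|^2\le n\lambda .$$

**Lemma A.2.** *Suppose that the model has level $\lambda\le\ell$, and that each prior leaves a given class with probability at most $\pi$. Put*
$$\tau^2=\frac{n\lambda}{\delta}\Big(\frac{\mathrm e\lambda}{\ell}\Big)^{\ell},\qquad \tau'^2=\mathrm e^\lambda-1 .$$
*Then the worst-case risk of every estimator on this class is at least*
$$R^2\Big[\max\Big\{\big((1-\delta)\rho-\tau\big)_+^2,\ \ 1-\delta-2\tau-4\tau'\Big\}-4\pi\Big]. \tag{3}$$

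*Proof.* **Hiding the sign.** The densities $f_x$ of $P_x^{\otimes T}$ relative to $P_0^{\otimes T}$ satisfy
$$\langle f_x,f_y\rangle_{L^2}=(1+\langle x,y\rangle)^T=\sum_j\binom Tj\langle x^{\otimes j},y^{\otimes j}\rangle. \tag{4}$$
Under $\Pi_\pm$, the data of one agent have density $f_\pm=\delta+(1-\delta)\mathbb Ef_{X^\pm}$. Here $X^\pm=(X_1,\pm X_2)$ have equal moments up to degree $\ell$. For $x^\pm=(x_1,\pm x_2)$,
$$\|(x^+)^{\otimes j}-(x^-)^{\otimes j}\|^2=2\big(\|x\|^{2j}-\langle x^+,x^-\rangle^j\big)\le4j\|x\|^{2j-2}\|x_2\|^2 .$$
By (4), Jensen's inequality and $\binom Tj\le T^j/j!$,
$$\|f_+-f_-\|_{L^2}^2\le\sum_{j>\ell}\binom Tj\big\|\mathbb E[(X^+)^{\otimes j}-(X^-)^{\otimes j}]\big\|^2\le\frac{4n\lambda}N\sum_{j\ge\ell}\frac{\lambda^j}{j!}\le\frac{4n\lambda}N\Big(\frac{\mathrm e\lambda}\ell\Big)^\ell .$$
The last step uses $\lambda^j\le(\lambda/\ell)^\ell\ell^j$ for $j\ge\ell$.

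Since $f_\pm\ge\delta$, we get $\int(\sqrt{f_+}-\sqrt{f_-})^2\le\tau^2/N$. This squared Hellinger distance is subadditive over products and dominates the squared total variation. The two laws of the full data are therefore within total variation $\tau$.

**First bound.** Project each $\hat\theta_c$ onto the ball of radius $R$. This does not increase the loss on the support of the priors. The Bayes risk under $\frac12(\Pi_++\Pi_-)$ is then at most the worst-case risk on the class plus $4R^2\pi$.

Fix $c$, and put $u_\pm=\mathbb E_\pm\hat\theta_c$ and $\mu=\mathbb E_+\theta_c^\star$. We have $\|u_+-u_-\|\le2R\tau$ and $\|\mu\|=(1-\delta)\rho R$. By Jensen's inequality, the Bayes risk of agent $c$ is at least
$$\big\|\tfrac12(u_+-u_-)-\mu\big\|^2\ge R^2\big((1-\delta)\rho-\tau\big)_+^2. \tag{5}$$

**Second bound.** By (4) and the Cauchy–Schwarz inequality, each $P_x^{\otimes T}$ is within total variation $\tau'/2$ of $P_0^{\otimes T}$. Under either prior, the joint law of $\theta_c^\star$ and the data is thus within $\tau'$ of the product of its marginals. Hence
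$$\tfrac12\sum_\pm\mathbb E_\pm\langle\hat\theta_c,\theta_c^\star\rangle\le\tfrac12\langle u_+-u_-,\mu\rangle+2R^2\tau'\le R^2(\tau+2\tau').$$
Expanding the squared error and using $\mathbb E_\pm\|\theta_c^\star\|^2=(1-\delta)R^2$ completes the proof. ∎

### A.3 The observations

Take $A_0=a$. Suppose that $\operatorname{Re}A\ge a$, $|A|\le L$ and $v\ge6L$. For an agent with means $(\bar A_c,\bar b_c)$, put $y_1=2(\bar A_c-a)/v$ and $y_2=2\bar b_c/\sigma$. Draw $(\xi_1,\xi_2)$ on the product of two unit circles with density
$$1+2\operatorname{Re}(y_1^*\xi_1)+2\operatorname{Re}(y_2^*\xi_2),$$
and let the agent observe
$$A_c(Z)=a+\tfrac v2\xi_1,\qquad b_c(Z)=\tfrac\sigma2\xi_2 .$$

Since $R\le\sigma/(2v)$, we have $|y_1|\le2L/v$ and $|y_2|\le2LR/\sigma\le L/v$. The density is therefore nonnegative. Also $\mathbb E\xi_j=y_j$, so the means are correct. Both norm bounds of A2 hold, $\sigma_c\le vR/2+\sigma/2\le\sigma$, and $|\bar\theta^\star|^2\le S$. When $d>2$, we append a noiseless block $aI$ with zero right-hand side.

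This model has $\psi=\sqrt2\,\xi$ and $x=\sqrt2\,y$, viewed as real vectors. Thus $\|x\|^2\le10L^2/v^2$ and $\|x_2\|^2\le32L^2\epsilon/\sigma^2$, and the model has level
$$\lambda=32\,TL^2/v^2. \tag{6}$$

### A.4 Proofs of the lower bounds

**The homogeneous bound.** In each of the three classes,
$$T^\star\ge\frac{T_0}{16n}. \tag{7}$$
To see this, give all agents $A_c(Z)=aI$ and the same solution $\pm2\sqrt\epsilon$ in the first coordinate. Add $\mathcal N(0,\sigma^2)$ noise to that coordinate of $b_c$. By Pinsker's inequality, the total variation $\tau$ between the two data laws satisfies $\tau^2\le4nT/T_0$. The argument of (5) gives risk at least $4\epsilon(1-\tau)^2$. This exceeds $\epsilon$ when $T<T_0/(16n)$.

**Theorems 4.1 and 4.2.** The case $k=1$ is (7). Otherwise, Lemma A.1 provides a $(k-1)$-blind pair with $\rho^2>1-\Delta/\epsilon$ and $|A|\le L\lesssim a$. For Theorem 4.2 we use pair 2 or 3. For Theorem 4.1 we use $k=2$ and pair 1, with $\zeta'<\zeta$ close enough to $\zeta$.

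Choose $R^2\in(\epsilon,4\epsilon]$ with $R^2(1-\rho^2)<\Delta$. Then choose $\delta$ so small that
$$R^2(1-\rho^2+4\delta)\le\Delta,\qquad R^2(1-15\delta)>\epsilon .$$
For Theorem 4.1, also require $(1+\delta)\zeta'\le\zeta$.

If $n<\delta^{-3}$, then $\mathsf R_k\lesssim T_0/n$. If $v<6L$, then $T_0\lesssim1$ and $\mathsf R_k\lesssim1+T_0/n$. In both cases (7) and $T^\star\ge1$ suffice. So assume $n\ge\delta^{-3}$ and $v\ge6L$, and note that $N\ge n$.

By (2), A3 fails with probability at most $\delta$. The constraints defining $\mathcal C(q)$ and $\mathcal S(\kappa)$ always hold. For pair 1, Chebyshev's inequality gives $|\operatorname{Im}\bar A|\le\delta\zeta'$ with probability at least $1-\delta$, and then $\|\bar A_c-\bar A\|\le\zeta$ for all $c$. Thus $\pi\le2\delta$.

Now suppose that
$$\lambda\le\tfrac13\delta^3n^{-1/k}. \tag{8}$$
Since $(\mathrm e/\ell)^\ell\le\mathrm e$ for $\ell=k-1$, we get $\tau\le\delta$. Also $\tau'^2\le2\lambda\le\delta^2$. By (3), the risk is at least $R^2(1-15\delta)>\epsilon$. So (8) fails at $T=T^\star$, and (6) gives $T^\star\gtrsim T_0n^{-1/k}$. Together with (7), this proves $T^\star\gtrsim\mathsf R_k$. ∎

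**Theorem 4.4.** Set $R^2=4\epsilon$, $\delta=\Delta/(24\epsilon)$ and $K_-=1+\lfloor\delta\zeta/(24a)\rfloor$. We first show that
$$T^\star\gtrsim\frac{T_0}{kN^{1/k}}\qquad\text{for all }1\le k\le K_-, \tag{9}$$
with a constant independent of $k$. If $k=1$ or $N<\delta^{-3}$, this follows from (7).

Otherwise, use pair 2 with $\ell=k-1$ and $q=1-\delta/\ell$, so that $\rho\ge1-\delta$. All operators, including $A_0$, lie in a disc centered at $a\ell/\delta$ with radius less than $a\ell/\delta$. Their norms and mutual distances are thus at most $L=2a\ell/\delta\le\zeta/12\le v/6$. Moreover, $R^2(1-\rho^2+4\delta)\le24\epsilon\delta=\Delta$. By (2), $\pi\le\delta$.

If $\lambda\le\frac13\delta^3\ell N^{-1/k}$, then $n\le N$ gives
$$\tau^2\le\tfrac13\delta^2\,\ell\,(\mathrm e\delta^3/3)^\ell\le\delta^2 .$$
By (3), the risk is then at least $4\epsilon((1-3\delta)^2-4\delta)>\epsilon$, because $\delta<1/24$. Hence (6) yields $T^\star\ge\delta^5T_0/(384\,\ell N^{1/k})$, which proves (9).

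It remains to choose $k$. If $K_-\le\log(1+N)$, take $k=K_-$. Then $(1+N)^{1/k}\ge\mathrm e$, so $\Phi_{K_-}(N)\ge(1-1/\mathrm e)kN^{1/k}$. Otherwise take $k=\lceil\log(1+N)\rceil$. Then $kN^{1/k}\le\mathrm ek\lesssim\log(1+N)\le\Phi_{K_-}(N)$. In both cases $T^\star\gtrsim T_0/\Phi_{K_-}(N)$.

Finally, the inequality $\mathrm e^u-1\le u\mathrm e^u$ gives $\Phi_K(N)\le(1+N)^{1/K}\log(1+N)$. If $\zeta\ge a\log(1+N)$, then $K_-\gtrsim\log(1+N)$, and so $\Phi_{K_-}(N)\lesssim\log(1+N)$. ∎

## B Matching Upper Bounds

By A2, a residual computed on a minibatch of size $m$ satisfies
$$\mathbb Eg_c(\theta)=\bar A_c(\theta-\theta_c^\star),\qquad \operatorname{Var}g_c(\theta)\le\frac2m\big(v^2\|\theta-\theta_c^\star\|^2+\sigma_c^2\big). \tag{10}$$

### B.1 Proof for Theorem 4.1

Let $\theta^\circ=\bar A^{-1}\bar b$. We have
$$\bar A(\theta^\circ-\bar\theta^\star)=\frac1N\sum_c(\bar A_c-\bar A)(\theta_c^\star-\bar\theta^\star),$$
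and $\|\bar A^{-1}\|\le1/a$ by A1. Therefore $\mathcal L(\theta^\circ)\le(1+\zeta^2/a^2)\Delta<\epsilon$.

Start from $\theta=0$. In each round, average $m$ fresh observations per agent into $(\hat A,\hat b)$, and set
$$\theta^+=\theta-W(\hat A\theta-\hat b),\qquad W=\big(\hat A^\top\hat A+\tfrac{a^2}4I\big)^{-1}\hat A^\top .$$
The singular value decomposition gives $\|W\|\le1/a$, $\|I-W\hat A\|\le1$ and $(I-W\hat A)\hat A^\top=\frac{a^2}4W$. Write $e=\theta-\theta^\circ=\bar A^\top w$, where $\|w\|\le\|e\|/a$. Then
$$\|\theta^+-\theta^\circ\|\le\tfrac14\|e\|+\|(\hat A-\bar A)^\top w\|+\tfrac1a\|\hat A\theta^\circ-\hat b\| .$$
The vector $w$ is independent of the fresh observations. The vector $\hat A\theta^\circ-\hat b$ is centered, with variance at most $4\sigma^2/(Nm)$ by (10). Hence
$$\|\theta^+-\theta^\circ\|_{L^2}\le\tfrac14\|e\|_{L^2}+\frac{v\|e\|_{L^2}+2\sigma}{a\sqrt{Nm}} .$$

Put $r_0=\sqrt\epsilon-\sqrt{(1+\zeta^2/a^2)\Delta}$ and $r_j=2^jr_0$. Let $J$ be the first index with $r_J\ge2\sqrt S$. Then $\|\theta^\circ\|\le r_J\le4\sigma/v$. A round with $m_j=\lceil576\sigma^2/(a^2Nr_j^2)\rceil$ reduces the error bound from $r_j$ to $r_{j-1}$.

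Since $\sqrt{\mathcal L}$ is $1$-Lipschitz, rounds $j=J,\dots,1$ yield $\mathbb E\mathcal L(\theta)\le\epsilon$. They use $\sum_jm_j\lesssim\Lambda+T_0/n$ observations per agent. ∎

### B.2 Proof for Theorem 4.2

**The schedule.** In the setting of Lemma 4.3, suppose that $\alpha=(1-\rho^2-\Delta/\epsilon)/3>0$. Put $\epsilon_j=\epsilon(1-\alpha)^{-j}$ and $n_j=N\epsilon_j/S$. Let $J$ be the first index with $\epsilon_J\ge2S$. Then $\mathcal L(0)\le\epsilon_J\le3S$ and $J\lesssim\Lambda/\alpha$. Suppose that round $j$ satisfies
$$(B^2+x)^H-B^{2H}\le\alpha n_j/2. \tag{11}$$
If $\mathbb E\mathcal L(\theta)\le\epsilon_j$, then Lemma 4.3 gives
$$\mathbb E\mathcal L(\theta^+)\le(1-3\alpha)\epsilon_j+2\alpha\epsilon_j=\epsilon_{j-1}.$$
So (11), for $j=J,\dots,1$, guarantees a final error of at most $\epsilon$.

**The local steps.** Take $H=k$. On $\mathcal C(q)$, use $\eta_h=(1-q)/a$ and $B=1$. On $\mathcal S(\kappa)$, let the $1/\eta_h$ be the roots of $t\mapsto\mathrm{Ch}_k(\frac{\kappa+1-2t/a}{\kappa-1})$, and take $B=\kappa$.

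In both cases $\|\prod_h(I-\eta_h\bar A_c)\|\le\rho_k$ and $\eta_h\le1/a$. By (10), Lemma 4.3 applies with $\rho=\rho_k$ and $x=2T_0/m_j$. Condition (1) gives $\alpha>0$.

The left side of (11) is $\lesssim\max(x,x^k)$. So (11) holds for some
$$m_j\lesssim1+T_0\big(n_j^{-1}+n_j^{-1/k}\big).$$
Summing the two geometric series gives $k\sum_jm_j\lesssim\Lambda+\mathsf R_k$. ∎

### B.3 Proof for Theorem 4.4

Suppose first that the agents know a matrix $M$ and a number $D\ge a$ with $\|\bar A_c-M\|\le D$ for all $c$. Put $\eta=1/(2D)$ and $V=(I+\eta M)^{-1}$. By A1, $\langle u,(I+\eta M)u\rangle\ge\|u\|^2/2$, so $V$ exists and $\|V\|\le2$. Replace the local step of Algorithm 1 by Tseng's step, with two independent minibatches:
$$\vartheta=\theta_c-\eta Vg_c(\theta_c),\qquad \theta_c^+=\theta_c-\eta g_c(\vartheta).$$

**Bounding the mean.** Let $e=\theta_c-\theta_c^\star$. The mean errors of $\vartheta$ and $\theta_c^+$ are $y=e-\eta V\bar A_ce$ and $e^+=e-\eta\bar A_cy$. They satisfy $e^+-y=\eta(\bar A_c-M)(e-y)$. Using $\eta a\le1/2$, we obtain
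$$\begin{aligned}\|e^+\|^2&=\|e\|^2-2\eta\langle y,\bar A_cy\rangle-\|e-y\|^2+\|e^+-y\|^2\\&\le\|e\|^2-2\eta a\|y\|^2-\tfrac34\|e-y\|^2\le\Big(1-\frac{3a}{8D}\Big)\|e\|^2 .\end{aligned}$$

**Bounding the variance.** Put $z=2\eta^2v^2/m$ and $U=\|e\|^2+\sigma_c^2/v^2$. The identities
$$y=V\big(I-\eta(\bar A_c-M)\big)e,\qquad \eta\bar A_cV=I-V+\eta(\bar A_c-M)V$$
give $\|y\|\le3\|e\|$ and $\|\eta\bar A_cV\|\le4$. By (10), $\operatorname{Var}\vartheta\le4zU$. Conditioning on $\vartheta$ then gives
$$\operatorname{Var}\theta_c^+\le16zU+z(9+4z)U .$$
Lemma 4.3 therefore applies with $B=1$ and $1+x=(1+13z)^2$.

**Counting observations.** We run the schedule of Section B.2 with target $\epsilon'=(\epsilon+\Delta)/2$ and $\rho^2=(1-\Delta/\epsilon')/2$. This contraction is reached after $H=\lceil\frac{8D}{3a}\log\rho^{-2}\rceil$ steps. Put $K=2H\asymp D/a$ and $\alpha'=\alpha\epsilon'/(2S)\le1$.

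Condition (11) holds if $(1+13z)^K\le1+\alpha'N$, that is, if $13zK\le\Phi_K(\alpha'N)$. Since $\Phi_K$ is concave and vanishes at zero, $13zK\le\alpha'\Phi_K(N)$ suffices. We may thus take
$$m=\Big\lceil\frac{26\,\eta^2v^2K}{\alpha'\,\Phi_K(N)}\Big\rceil .$$
There are $J\lesssim1$ rounds, and $K\eta\lesssim1/a$. The number of observations per agent is therefore
$$JKm\lesssim K+\frac{T_0}{\Phi_K(N)}. \tag{12}$$

**High heterogeneity.** Take $M=0$ and $D=v$, so that $K\asymp v/a$. If $a\log(1+N)\le\zeta\le2v$, then $v/a\le2T_0/\log(1+N)$. Since $\Phi_K(N)\ge\log(1+N)$, (12) gives $T^\star\lesssim T_0/\log(1+N)$.

**General heterogeneity.** Let $M$ be the average of $m_0$ preliminary matrix observations per agent, and take $D=a+\zeta$. We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3, applied to self-adjoint dilations). It states that the average of $s$ independent centered $d\times d$ matrices of norm at most $v$ has norm above $t$ with probability at most $2d\exp(-st^2/(8v^2))$. With
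$$m_0=\Big\lceil\frac{8T_0}N\log\frac{20dS}{\epsilon-\Delta}\Big\rceil,$$
the event $\|M-\bar A\|\le a$ thus fails with probability at most $(\epsilon-\Delta)/(10S)$. On this event, $\|\bar A_c-M\|\le D$ for all $c$.

Project the output onto the ball of radius $\sqrt S$. This ball contains $\bar\theta^\star$, so the projection does not increase $\mathcal L$, and it ensures $\mathcal L\le5S$. The risk is at most $\epsilon'+(\epsilon-\Delta)/2=\epsilon$. Adding $m_0$ to (12) proves the bound with $K_+=K$. ∎

## C Application to Personalized Federated TD Learning

**Upper bound.** Let $F=\varphi(Y)^\top u$ and $F'=\varphi(Y')^\top u$. By stationarity,
$$\mathbb E\|A_c(Z)u\|^2\le\mathbb E(F-\gamma F')^2\le2\,\mathbb E[F(F-\gamma F')]=2\langle u,\bar A_cu\rangle\le2\kappa a\|u\|^2 .$$
Hence $\sigma_c^2\le4\kappa a\|\theta_c^\star\|^2+2\le6$, and (10) holds with $v^2=2\kappa a$. Taking $\sigma^2=6$ gives
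$$S=\frac3{\kappa a},\qquad T_0=\frac{2\kappa}a,\qquad n=\frac{\kappa aN\epsilon}3 .$$
Both A3 and $\epsilon\le S/16$ hold. Section B.2 uses A2 only through (10) and the bound on the $\sigma_c^2$, so it applies unchanged. With these values, $\mathsf R_k$ is the rate stated in Corollary 5.1.

**Lower bound.** The states are $(s,u)\in\{\pm1\}\times\{0,1\}$, with feature $s$ and reward $u$. For $0<p<1$ and $|b|\le(1-p)/2$, define the law of a transition by
$$\mathbb P\big(Y=Y'=(s,u)\big)=\frac{1-p}4+\frac{s(2u-1)b}2,\qquad \mathbb P\big(Y=(s,u),\,Y'=(-s,u')\big)=\frac p8 .$$
This law is symmetric in $(Y,Y')$, so it is the stationary transition law of an irreducible reversible chain. Direct computation gives $\bar A_c=a+2\gamma p$ and $\bar b_c=b$.

Take the reference operator $A_0=\kappa a$. It corresponds to $p_0=(\kappa-1)a/(2\gamma)\le\kappa a\le1/8$. Let $f$ be the indicator that the feature changes sign. Relative to the law with parameters $(p_0,0)$, the transition has density $1+x_1\psi_1+x_2\psi_2$, where
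$$\psi_1=\frac{f-p_0}{\sqrt{p_0(1-p_0)}},\quad \psi_2=\frac{s(2u-1)(1-f)}{\sqrt{1-p_0}},\quad x_1=\frac{p-p_0}{\sqrt{p_0(1-p_0)}},\quad x_2=\frac{2b}{\sqrt{1-p_0}} .$$
The functions $\psi_1,\psi_2$ are centered and orthonormal.

Suppose that $\bar A_c\in(a,\kappa a]$ and $|\theta_c^\star|^2\le4\epsilon$. Then $0<p\le p_0$ and $b^2\le4\kappa^2a^2\epsilon\le1/32$, so the law is well defined. Also $|\theta_c^\star|^2\le1/(\kappa a)$, as the class requires. Finally, $x_1^2\le2\kappa a$ and $x_2^2\le20\kappa^2a^2\epsilon\le2\kappa a$. The model therefore has level $\lambda=60\kappa aT$.

First give all agents $p=p_0$ and the same solution $\pm2\sqrt\epsilon$. By (4), applied to all $NT$ observations, the two data laws are within total variation $\sqrt{\mathrm e^{n\lambda}-1}$. This is below $1/2$ when $n\lambda\le1/5$. As in (7), we get $T^\star\gtrsim1/(an)$, which settles the case $k=1$.

For $k\ge2$, use pair 3 of Lemma A.1 with $\ell=k-1$ on the interval $[a',\kappa a]$. By (1) and continuity, we can choose $a'>a$ so that $\rho^2>1-\Delta/\epsilon$. Choose $R$ and $\delta$ as in the proof of Theorem 4.2.

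If $n<\delta^{-3}$, the bound $T^\star\gtrsim1/(an)$ suffices. Otherwise, (2) and (3) show that the risk exceeds $\epsilon$ whenever (8) holds. This gives $T^\star\gtrsim n^{-1/k}/a$. Combining the two bounds proves Corollary 5.1. ∎
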